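# ONE VELOCITY PROBE DETERMINES A GENERIC POINT VORTEX FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the velocity measured at one fixed point, over an arbitrarily short time, identifies the number, circulations and positions of a generic system of three or more point vortices in the plane. For each choice of nonzero circulations we discard initial positions lying in a proper algebraic set, and all remaining flows give distinct measurements. We deduce that the nonlinear filter of the stochastic vortex model concentrates at the true state as the signal and observation noises vanish, provided the initial positions have a density and the vortices stay more than a core radius from each other and from the probe. The rate is optimal when the signal noise is at most of the order of the observation noise.

*2020 Mathematics Subject Classification.* Primary 76B47, 93B07; Secondary 60G35, 93E11.

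*Key words and phrases.* Point vortices, observability, nonlinear filtering, Eulerian measurement, small noise.

## 1. Introduction

A flow usually contains many more vortices than there are sensors to watch it. S.S. Sritharan and M. Xu [16] treated the estimation of such a flow as a nonlinear filtering problem. The signal $X_t$ lists the positions of $N$ stochastic vortices, the observation is

$$dY_t=h(X_t)\,dt+dB_t, \tag{1.1}$$

and $h$ takes values in $\mathbb R^m$ with $m<2N$. They studied the convergence of a particle method to the conditional law $\pi_t$ of $X_t$ given $\{Y_s,\ s\le t\}$. Such a computation locates the vortices only if $\pi_t$ does. This raises the question of how many sensors are needed for $N$ vortices.

Sensor design for vortex systems was studied numerically by K. Ide and M. Ghil [8], and estimation from passive tracers is treated in [9] and [13]. The closest earlier work is that of A.J. Krener [10]. He asked whether the locations and strengths of point vortices can be recovered from the history of one or two measurements, and he tested the observability rank condition of [6] on flows with one and two vortices. That condition is local. For general $N$ we know of no proof of it, and of no global uniqueness theorem. The embedding theorems of D. Aeyels [1] and F. Takens [18] require a generic observation function, whereas here the Biot–Savart law prescribes the function.

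We show that one velocity probe suffices for generic flows. For every $N\ge3$ and every choice of nonzero circulations, we discard initial positions lying in a proper algebraic set. Any two remaining solutions of the deterministic vortex equations that produce the same velocity at the probe on a time interval have the same number of vortices, the same circulations and the same positions (Theorem 4.5). Equal circulations and zero total circulation are allowed. Some flows do have to be discarded (Remark 4.7).

For the filter we assume a density for the initial positions and a separation condition on the vortex cores. With signal noise $\varepsilon$ and observation noise $\kappa$ tending to zero, the error is then at most of order $\varepsilon+\kappa$ for each $N\ge 3$, and no estimator has error $o(\kappa)$ (Theorem 5.2).

The proof treats the complex positions $z_j$ and their conjugates as independent variables, as is done in finiteness problems for relative equilibria [2], [5]. We use this freedom twice. First, two vortices can be close in the conjugate coordinates while remaining apart in the original ones. They then sweep the plane rapidly and detect all other vortices, which gives the rank condition. Second, the probe coordinate can be moved while its conjugate stays fixed. One half of the data does not notice this motion, and this turns the rank condition into global uniqueness.

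Section 2 describes the model and its complexification. Section 3 establishes the rank condition. The main uniqueness theorem is proved in section 4 and applied to the filter in section 5.

## 2. Point Vortex Model and Its Complexification

Identify the plane with $\mathbb C$. Vortices with circulations $2\pi\gamma_j$ and positions $z_j$ move according to

$$\dot z_j=i\sum_{k\ne j}\frac{\gamma_k}{\bar z_j-\bar z_k},\qquad j=1,\dots,N. \tag{2.1}$$

The complex conjugate of the fluid velocity at a point $a$ is $i\sum_j\gamma_j/(z_j-a)$. We place the probe at the origin.

A *state* is a pair $p=(\gamma,z)$, where the $\gamma_j$ are real and nonzero and the $z_j$ are distinct and nonzero. Let $\mathcal P_N$ be the set of states with $N$ vortices. The *record* of $p$ is the germ at $t=0$ of

$$F_p(t)=\sum_{j=1}^N\frac{\gamma_j}{z_j(t)}. \tag{2.2}$$

By analyticity, knowing the record is the same as knowing the velocity at the probe on any short interval $[0,T]$. A *relabeling* permutes the pairs $(\gamma_j,z_j)$ and does not change the flow.

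Now let $(\gamma,z,w)\in\mathbb C^{3N}$ have nonzero entries, with the $z_j$ distinct and the $w_j$ distinct. Consider

$$\dot\gamma_j=0,\qquad \dot z_j=i\sum_{k\ne j}\frac{\gamma_k}{w_j-w_k},\qquad \dot w_j=-i\sum_{k\ne j}\frac{\gamma_k}{z_j-z_k}. \tag{2.3}$$

States are the points with $\gamma$ real and $w=\bar z$. Let $D$ denote differentiation along (2.3), and define the rational functions

$$F=\sum_j\frac{\gamma_j}{z_j},\qquad G=\sum_j\frac{\gamma_j}{w_j},\qquad F_n=D^nF,\qquad G_n=D^nG. \tag{2.4}$$

Two states have the same record exactly when all $F_n$ agree on them. On states, $G_n=\overline{F_n}$.

Write $\mathbf 1=(1,\dots,1)$. For $\lambda\ne0$ and $c\in\mathbb C$, the maps

$$(\gamma,z,w)\mapsto(\lambda\gamma,\ \lambda z,\ w-c\mathbf 1), \tag{2.5}$$

$$(\gamma,z,w)\mapsto(\lambda\gamma,\ z-c\mathbf 1,\ \lambda w) \tag{2.6}$$

send solutions of (2.3) to solutions. The first preserves every $F_n$, and the second preserves every $G_n$. Hence

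$$\bigcap_{n\ge0}\ker dF_n\supset\operatorname{span}\{(\gamma,z,0),\ (0,0,\mathbf 1)\}, \tag{2.7}$$

$$\bigcap_{n\ge0}\ker dG_n\supset\operatorname{span}\{(\gamma,0,w),\ (0,\mathbf 1,0)\}. \tag{2.8}$$

**Definition 2.1.** A state is *regular* if $N\ge3$ and equality holds in (2.7).

**Lemma 2.2.** *Let $p$ be regular. Then equality holds in (2.8) on a complex neighborhood of $p$. Moreover, no nonzero real tangent vector to $\mathcal P_N$ at $p$ is annihilated by all $dF_n$.*

*Proof.* The involution $(\gamma,z,w)\mapsto(\bar\gamma,\bar w,\bar z)$ preserves (2.3), fixes $p$ and carries $F_n$ to $\overline{G_n}$. So the $dG_n$ have rank $3N-2$ at $p$. This is the largest rank allowed by (2.8), so it persists nearby.

A real tangent vector has the form $(\delta\gamma,\delta z,\overline{\delta z})$. If it equals $c_1(\gamma,z,0)+c_2(0,0,\mathbf 1)$, then $c_1z=\bar c_2\mathbf 1$. Since the $z_j$ are distinct, $c_1=c_2=0$. □

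We will use the following facts from real algebraic geometry [3].

- Complements and projections of semialgebraic sets are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on an open set is real analytic on a dense open subset.
- A semialgebraic set without interior lies in a proper real algebraic subset.
- Semialgebraic maps do not increase dimension, and those with discrete fibers preserve it.

By Hilbert's basis theorem, for given numbers of vortices, both equality of records and regularity are decided by finitely many $F_n$. Both are therefore semialgebraic conditions. We also use the fact that a nonzero rational function of $(z,w)$ cannot vanish identically on $w=\bar z$.

## 3. Rank Condition for a Single Probe

In this section we prove that almost every configuration is regular, whatever the circulations. We begin with the derivative of the vortex velocities.

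**Lemma 3.1.** *Let $n\ge2$, let $g_1,\dots,g_n$ be real and nonzero, and put $V_j(\omega)=i\sum_{k\ne j}g_k/(\omega_j-\omega_k)$. For $\omega$ outside a proper algebraic subset of $\mathbb C^n$, the kernel of $\partial_\omega V$ is $\mathbb C\mathbf 1$.*

*Proof.* Multiplying row $j$ by $ig_j$ turns $\partial_\omega V$ into the Laplacian of the complete graph with edge weights $g_jg_k(\omega_j-\omega_k)^{-2}$. By the matrix-tree theorem, its principal cofactors equal the sum $T_n$, over spanning trees, of the products of the edge weights. It suffices to show that $T_n\not\equiv0$.

This is clear for $n=2$. For $n\ge3$, two of the $g_j$, say $g_1$ and $g_2$, have the same sign. As $\omega_2\to\omega_1$, the product $(\omega_1-\omega_2)^2T_n$ tends to $g_1g_2$ times the tree sum for $(g_1+g_2,g_3,\dots,g_n)$. The claim follows by induction. □

Fix $N\ge3$ and real nonzero $\gamma_j$, labeled so that $\gamma_1\gamma_2>0$. Put $\Gamma=\gamma_1+\gamma_2$ and introduce $Z,u,W,v$ by

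$$z_1=Z+\frac{\gamma_2}{\Gamma}u,\quad z_2=Z-\frac{\gamma_1}{\Gamma}u,\quad w_1=W+\frac{\gamma_2}{\Gamma}v,\quad w_2=W-\frac{\gamma_1}{\Gamma}v. \tag{3.1}$$

Let $y=(Z,z_3,\dots,z_N)$ and $\omega=(W,w_3,\dots,w_N)$. We regard $F$ and

$$R=\frac1u+\frac1\Gamma\sum_{k\ge3}\gamma_k\Big(\frac1{z_1-z_k}-\frac1{z_2-z_k}\Big) \tag{3.2}$$

as rational functions of $u$ with parameters $(\gamma,y)$. Besides $u=0$, the poles of $R$ are

$$u_k^{+}=\frac{\Gamma(z_k-Z)}{\gamma_2},\qquad u_k^{-}=-\frac{\Gamma(z_k-Z)}{\gamma_1},\qquad k\ge3, \tag{3.3}$$

with residues $\gamma_k/\gamma_2$ and $\gamma_k/\gamma_1$ respectively. Also,

$$F_u=\frac{\gamma_1\gamma_2}{\Gamma}\,\frac{u\,(z_1+z_2)}{z_1^2z_2^2}. \tag{3.4}$$

Call $y$ *admissible* if the following hold.

- Its entries are distinct and nonzero.
- The points $0$, $u_k^\pm$ and, when $\gamma_1\ne\gamma_2$, the zero of $z_1+z_2$ are all distinct.
- The sum $\sum_{j=1}^N\gamma_j(z_j-3Z)$, which does not depend on $u$, is nonzero.

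These conditions exclude finitely many hyperplanes.

For a direction $\xi=(\delta\gamma,\delta y)$ in parameter space, let $F_\xi$ and $R_\xi$ be the derivatives at fixed $u$. Define

$$Q_\xi=-F_\xi/F_u,\qquad LQ=(Q_u-RQ)_u. \tag{3.5}$$

**Lemma 3.2.** *If $y$ is admissible and $LQ_\xi=R_\xi$, then $\xi$ is a multiple of $(\gamma,y)$.*

*Proof.* The derivative of a rational function has no residues, so $R_\xi$ has none. Hence the ratios $\gamma_k/\gamma_1$ and $\gamma_k/\gamma_2$, $k\ge3$, have zero derivative in the direction $\xi$. It follows that $\delta\gamma$ is a multiple of $\gamma$.

For the direction $(\gamma,y)$, homogeneity gives $Q_\xi=u$ and $R_\xi=-R-uR_u=Lu$. After subtracting a multiple of this direction we may assume $\delta\gamma=0$. We must show that $\delta y=0$.

Write $Q=Q_\xi$. By (3.4), $Q$ is a polynomial of degree at most four divided by $u(z_1+z_2)$. A pole of $Q$ at the zero of $z_1+z_2$ would give $LQ$ a triple pole at a point where $R_\xi$ is holomorphic. So there is no such pole.

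The function $R_\xi$ is also holomorphic at $u=0$, and therefore so is $Q_u-RQ$. Expand $Q=c_{-1}u^{-1}+c_0+\cdots$. The coefficient of $u^{-2}$ in $Q_u-RQ$ is $-2c_{-1}$, so $c_{-1}=0$. The coefficient of $u^{-1}$ is then $-c_0$, so $c_0=0$. Thus $Q$ is a polynomial with $Q(0)=0$. Its degree is at most two if $\gamma_1\ne\gamma_2$, and at most three if $\gamma_1=\gamma_2$.

Put $\delta z_1=\delta Z+\gamma_2Q/\Gamma$ and $\delta z_2=\delta Z-\gamma_1Q/\Gamma$. The definition of $Q$ says that

$$\sum_{j=1}^N\frac{\gamma_j\,\delta z_j}{z_j^2}=0\quad\text{identically in }u. \tag{3.6}$$

Since $z_1$ is affine in $u$, we can write $\delta z_1=\varphi(z_1)$, where the polynomial $\varphi$ obeys the same degree bound as $Q$. Comparing the double poles of $LQ$ and $R_\xi$ at $u_k^+$ gives $Q(u_k^+)=\Gamma(\delta z_k-\delta Z)/\gamma_2$. Together with $Q(0)=0$, this gives

$$\delta Z=\varphi(Z),\qquad \delta z_k=\varphi(z_k),\quad k\ge3. \tag{3.7}$$

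By (3.6), $\delta z_1$ vanishes to second order where $z_1=0$, and $\delta z_2$ vanishes to second order where $z_2=0$. Therefore

$$\varphi(0)=\varphi'(0)=\varphi'(\Gamma Z/\gamma_1)=0. \tag{3.8}$$

If $\gamma_1\ne\gamma_2$, the degree bound forces $\varphi=0$.

If $\gamma_1=\gamma_2$, then $\varphi(x)=cx^2(x-3Z)$. This cubic has its inflection point at $Z=(z_1+z_2)/2$, so $\delta z_2=2\varphi(Z)-\varphi(z_1)=\varphi(z_2)$. Now (3.6) reads $c\sum_j\gamma_j(z_j-3Z)=0$, and admissibility gives $c=0$.

In both cases (3.7) yields $\delta y=0$. □

**Theorem 3.3.** *Let $N\ge3$ and let $\gamma_1,\dots,\gamma_N$ be real and nonzero. Then $(\gamma,z)$ is regular for all $z$ outside a proper real algebraic subset of $\mathbb C^N$.*

*Proof.* It suffices to find one complex point $(\gamma,z,w)$, with the given $\gamma$, at which the $dF_n$ have rank $3N-2$. Some minor of that size is then a nonzero rational function of $(z,w)$, and its restriction to $w=\bar z$ is nonzero.

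Substitute $v=\epsilon s$ and $t=\epsilon\tau$, and let a prime denote $d/d\tau$. System (2.3) becomes

$$y'=\epsilon V+O(\epsilon^2),\qquad u'=\frac{i\Gamma}{s}+O(\epsilon^2),\qquad s'=-i\Gamma R,\qquad \omega'=\epsilon U. \tag{3.9}$$

Here $V=V(\gamma,\omega)$ is the map of Lemma 3.1 for $g=(\Gamma,\gamma_3,\dots,\gamma_N)$, and $U$ depends only on $(\gamma,y,u)$. All terms are holomorphic in the variables and in $\epsilon$ near $0$. Fix initial values with $y$ admissible, $\omega$ as in Lemma 3.1 with distinct nonzero entries, $s=1$, and $u$ not a pole of $F$ or $R$.

Write the variational equation of (3.9) in the unknowns $\delta\gamma,\delta y,\delta u,\delta s$ and $\eta=\epsilon\,\delta\omega$. Its coefficients extend holomorphically to $\epsilon=0$, where it reads

$$\delta\gamma'=0,\quad \eta'=0,\quad \delta y'=(\partial_\omega V)\eta,\quad \delta u'=\delta\Big(\frac{i\Gamma}s\Big),\quad \delta s'=-\delta(i\Gamma R). \tag{3.10}$$

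Let $K_\epsilon$ be the space of initial variations for which $\delta F(\tau)\equiv0$. For $\epsilon\ne0$ it is isomorphic to $\bigcap_n\ker dF_n$. Since $F$ does not depend on $\omega$, the Taylor coefficients of $\delta F$ are linear forms that are continuous in $\epsilon$ at $0$. Hence $\dim K_\epsilon\le\dim K_0$ for small $\epsilon$. We show that $\dim K_0\le2$.

At $\epsilon=0$ the variables $y,\omega$ are constant, $u'\neq0$, and $u''=R\,u'^2$. Take a variation in $K_0$. By (3.10),

$$(\delta\gamma,\delta y(\tau))=\xi_0+\tau\xi_1,\qquad \xi_1=(0,(\partial_\omega V)\eta),$$

and elimination of $\delta s$ gives

$$\delta u''=2Ru'\,\delta u'+u'^2\big(R_u\,\delta u+R_{\xi_0}+\tau R_{\xi_1}\big). \tag{3.11}$$

The condition $\delta F\equiv0$ says that $\delta u=Q_{\xi_0}(u)+\tau Q_{\xi_1}(u)$. Substituting this in (3.11) and dividing by $u'^2$, we obtain

$$\big(LQ_{\xi_0}-R_{\xi_0}\big)+\tau\big(LQ_{\xi_1}-R_{\xi_1}\big)+\frac{2}{u'}\big(\partial_uQ_{\xi_1}-RQ_{\xi_1}\big)=0. \tag{3.12}$$

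Now take $u$ as the independent variable, so that $d(\log u')/du=R$ and $d\tau/du=1/u'$. Continue (3.12) analytically, avoiding the poles of $R$, to a punctured neighborhood of $u=0$. Since $R$ has residue one there, $u'$ is single valued with a simple zero at $u=0$. Consequently $\tau$ changes by a nonzero constant when $u$ goes once around $0$. Everything else in (3.12) is single valued, so $LQ_{\xi_1}=R_{\xi_1}$.

The $\gamma$-component of $\xi_1$ is zero, so Lemma 3.2 gives $\xi_1=0$. Lemma 3.1 then gives $\eta\in\mathbb C\mathbf 1$. Equation (3.12) reduces to $LQ_{\xi_0}=R_{\xi_0}$, so $\xi_0\in\mathbb C(\gamma,y)$. Finally, $\xi_0$ determines $\delta u$, and then $\delta s$ by (3.10). Hence $\dim K_0\le2$. □

*Remark 3.4.* With Lemma 2.2, this gives the rank condition considered in [10], for positions and strengths together, at generic configurations for every $N\ge3$. Theorem 3.3 says more, because it describes the kernel for $F$ alone in the complex phase space. The next section depends on this stronger form.

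## 4. Uniqueness Result for the Velocity Record

We now vary the position $a$ of the probe. For a solution of (2.1), put

$$f_t(a)=\sum_j\frac{\gamma_j}{z_j(t)-a}. \tag{4.1}$$

Suppose that vortex $j$ passes through $a$ at a real time $s$ with nonzero velocity. By (2.1), $\sum_{k\ne j}\gamma_k/(z_k-z_j)=-i\dot{\bar z}_j$. Hence

$$f_t(a)=\frac{\gamma_j}{\dot z_j(s)}\Big(\frac1{t-s}+J_j(s)+O(t-s)\Big),\qquad J_j=-\frac{\ddot z_j}{2\dot z_j}-\frac{i|\dot z_j|^2}{\gamma_j}. \tag{4.2}$$

The number $J_j(s)$ can be read from any nonzero constant multiple of the function $t\mapsto f_t(a)$. Note also that $\operatorname{Re}J_j=-\frac12\frac{d}{dt}\log|\dot z_j|$.

**Definition 4.1.** A configuration is *nondegenerate* if all $\dot z_j$ are nonzero, the numbers $J_1,\dots,J_N$ are distinct, and $\operatorname{Re}J_j\ne0$ for some $j$.

This condition is open, semialgebraic and invariant under translations.

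**Lemma 4.2.** *For $N\ge3$ and any real nonzero $\gamma_j$, all $z$ outside a proper real algebraic subset of $\mathbb C^N$ are nondegenerate.*

*Proof.* We must check that certain rational functions are not identically zero. This is clear for $\dot z_j$.

Given $j\ne k$, choose a third index $l$. Put $z_l=z_j+\epsilon$ and let $\epsilon\downarrow0$, with the other positions fixed and generic. Then $\epsilon^2\ddot z_j/\dot z_j\to i(\gamma_j+\gamma_l)$ and $\epsilon^2|\dot z_j|^2\to\gamma_l^2$. Hence

$$\epsilon^2J_j\to-i\,\frac{\gamma_j^2+\gamma_j\gamma_l+2\gamma_l^2}{2\gamma_j}\ne0. \tag{4.3}$$

In $\ddot z_k$ the terms of order $1/\epsilon$ coming from $j$ and $l$ cancel, so $\ddot z_k=O(1)$. The velocity $\dot z_k$ has a finite nonzero limit unless $N=3$ and $\gamma_j+\gamma_l=0$, in which case it has exact order $\epsilon$. Thus $J_k=O(1/\epsilon)$, and $J_j\not\equiv J_k$.

For the last condition, label the vortices so that $\gamma_1\gamma_2>0$. In (2.3), let $w_2\to w_1$ with the other variables fixed and generic. Then $\ddot z_3$ and $\dot w_3$ stay bounded, $\dot z_3$ has a nonzero limit, and

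$$(w_1-w_2)\,\ddot w_3\to\gamma_1\gamma_2\big((z_3-z_1)^{-2}-(z_3-z_2)^{-2}\big)\ne0.$$

So $D(\dot z_3\dot w_3)\not\equiv0$, and therefore $\operatorname{Re}J_3\not\equiv0$. □

The next lemma solves the functional equation to which uniqueness will be reduced.

**Lemma 4.3.** *Let $(\gamma,z)\in\mathcal P_N$ be nondegenerate, and let $(\tilde\gamma,\zeta)\in\mathcal P_M$ with $M\le N$. Suppose that $A$ and $m$ are holomorphic near $0$, that $A(0)=0$ and $m(0)=1$, and that*

$$\sum_{j=1}^N\frac{\gamma_j}{z_j(t)-a}=m(a)\sum_{k=1}^M\frac{\tilde\gamma_k}{\zeta_k(t)-A(a)} \tag{4.4}$$

*for all small $a$ and $t$. Then $(\tilde\gamma,\zeta)$ is a relabeling of $(\gamma,z)$.*

*Proof.* Write (4.4) as $f_t(a)=m(a)g_t(A(a))$. For small $t\ne0$, the rational function $f_t/f_0$ has a pole at $z_1(t)$, so it is not constant. The relation

$$(f_t/f_0)(a)=(g_t/g_0)(A(a))$$

then shows that $A$ is a nonconstant algebraic function.

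Let $C$ be its compact Riemann surface. The functions $a$, $A$ and $m=f_0(a)/g_0(A)$ are meromorphic on $C$, and (4.4) holds on all of $C$. Call $k$ *moving* if $\zeta_k(t)$ is not constant. Remove finitely many points from $C$ to obtain a set $C^\circ$ on which

- $a$, $A$, $m$ and $1/m$ are finite;
- the pair $(a,A)$ is injective;
- $A$ avoids the positions of the $\zeta_k$ that are not moving.

At each point of $C^\circ$, (4.4) is an identity between meromorphic functions of $t$.

Fix a short compact real interval about $0$ on which the first flow stays nondegenerate. For all but finitely many $s$ in this interval, the following hold. The $z_j(s)$ are regular values of $a$. For moving $k$, we have $\dot\zeta_k(s)\ne0$ and $\zeta_k(s)$ is a regular value of $A$. All the corresponding fibers lie in $C^\circ$.

Take such an $s$. The two sides of (4.4) have a pole at $t=s$ for the same points of $C^\circ$, so

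$$\bigcup_{j=1}^Na^{-1}(z_j(s))=\bigcup_{k\text{ moving}}A^{-1}(\zeta_k(s)). \tag{4.5}$$

Let $q$ belong to this set, with $a(q)=z_j(s)$ and $A(q)=\zeta_k(s)$. Applying (4.2) to both flows gives

$$J_j(s)=\tilde J_k(s),\qquad \frac{\gamma_j}{\dot z_j(s)}=m(q)\,\frac{\tilde\gamma_k}{\dot\zeta_k(s)}, \tag{4.6}$$

where $\tilde J_k$ refers to the second flow.

Since the $J_j(s)$ are distinct, $k$ determines $j$. Thus $a$ is constant on the fiber $A^{-1}(\zeta_k(s))$. By injectivity of $(a,A)$, this fiber is a single point, so $\deg A=1$. Counting the points in (4.5) now gives $N\deg a\le M\le N$. Hence $M=N$, $\deg a=1$, and $A=\chi(a)$ for a Möbius map $\chi$.

Some matching of the indices occurs for infinitely many $s$. After relabeling, analyticity gives $\zeta_j(t)=\chi(z_j(t))$ for all $t$. By the second identity in (4.6), the rational function $\chi'/m$ takes the value $\tilde\gamma_j/\gamma_j$ at infinitely many points $z_j(s)$. So there is a real $c\ne0$ with

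$$\chi'=cm,\qquad \tilde\gamma_j=c\gamma_j\quad\text{for all }j. \tag{4.7}$$

The first identity in (4.6) becomes

$$\frac{\chi''(z_j)}{2\chi'(z_j)}\,\dot z_j=\frac{i|\dot z_j|^2}{\gamma_j}\Big(1-\frac{|\chi'(z_j)|^2}{c}\Big). \tag{4.8}$$

Suppose that $\chi$ has a finite pole $b$. The left side of (4.8) is then $-\dot z_j/(z_j-b)$, while the right side is purely imaginary. Hence $|z_j-b|$ is constant in time, and so is $|\chi'(z_j)|$. Taking moduli in (4.8) shows that $|\dot z_j|$ is constant. This gives $\operatorname{Re}J_j=0$ for every $j$, contrary to nondegeneracy.

Thus $\chi$ is affine, and $A(0)=0$ gives $\chi(a)=\lambda a$. By (4.8), $|\lambda|^2=c$. By (4.7) and $m(0)=1$, $\lambda=c$. Therefore $\lambda=c=1$. □

Identity (4.8) is an instance of Routh's rule for vortex motion under conformal maps [12].

**Proposition 4.4.** *Let $(\gamma,z)$ be a nondegenerate configuration of $N$ vortices, and let $3\le M\le N$. Let $E$ be the set of $a\in\mathbb C\setminus\{z_1,\dots,z_N\}$ such that $(\gamma,z-a\mathbf 1)$ has the same record as some regular state in $\mathcal P_M$ that is not a relabeling of it. Then $E$ has measure zero.*

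*Proof.* The set $E$ is semialgebraic, so it suffices to show that it has no interior. Suppose it has. Then on some disc we can choose the competing regular state $\tilde p(a)$ as a real analytic function of $a$. After translating $z$, we may assume that the disc is centered at $0$. Write $\tilde p(0)=(\tilde\gamma,\zeta)$.

There is a holomorphic map $\Theta(a,b)$, defined near $(0,0)\in\mathbb C^2$ with values in $\mathbb C^{3M}$, such that $\Theta(a,\bar a)=\tilde p(a)$. The identities

$$\begin{aligned}F_n(\Theta(a,b))&=F_n(\gamma,\ z-a\mathbf 1,\ \bar z-b\mathbf 1),\\ G_n(\Theta(a,b))&=G_n(\gamma,\ z-a\mathbf 1,\ \bar z-b\mathbf 1)\end{aligned} \tag{4.9}$$

hold for $b=\bar a$, and therefore for all small $(a,b)$.

Put $b=0$. By the symmetry (2.6), the right side of the second identity does not depend on $a$. So $\partial_a\Theta(a,0)$ is annihilated by every $dG_n$. By Lemma 2.2, it is a combination of the two vector fields in (2.8). The coefficients are holomorphic in $a$, because these fields are linearly independent. Integrating, we find

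$$\Theta(a,0)=\big(m(a)\tilde\gamma,\ \zeta-A(a)\mathbf 1,\ m(a)\bar\zeta\big), \tag{4.10}$$

where $m$ and $A$ are holomorphic, $m(0)=1$ and $A(0)=0$.

Since (2.6) maps solutions to solutions, the solution starting at $\Theta(a,0)$ has circulation vector $m(a)\tilde\gamma$ and $z$-coordinates $\zeta_k(t)-A(a)$. The first identity in (4.9), taken for all $n$, is therefore (4.4). By Lemma 4.3, $\tilde p(0)$ is a relabeling of $(\gamma,z)$. This contradicts its choice. □

We can now prove the main result.

**Theorem 4.5.** *There are semialgebraic sets $\mathcal G_N\subset\mathcal P_N$, $N\ge3$, with the following properties.*

(a) *For every $\gamma\in(\mathbb R\setminus\{0\})^N$, the state $(\gamma,z)$ belongs to $\mathcal G_N$ for all $z$ outside a proper real algebraic subset of $\mathbb C^N$.*

(b) *If $p\in\mathcal G_N$ and $\tilde p\in\mathcal G_M$ have the same record, then $M=N$ and $\tilde p$ is a relabeling of $p$.*

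(c) *At every point of $\mathcal G_N$, the derivative of the record with respect to the $3N$ real parameters is injective.*

*Proof.* Let $\mathcal G_N$ consist of the regular, nondegenerate states that share their record with no regular state of at most $N$ vortices, apart from their own relabelings. This set is semialgebraic.

For (b), we may assume by symmetry that $M\le N$, and then the definition applies. Part (c) follows from Lemma 2.2.

For (a), fix $\gamma$. By Theorem 3.3 and Lemma 4.2, almost every $z$ is regular and nondegenerate. Consider the nondegenerate $z$ that violate the remaining condition. By Proposition 4.4, they meet each complex line parallel to $\mathbf 1$ in a null set. By Fubini's theorem they form a null set. Thus $\{z:(\gamma,z)\notin\mathcal G_N\}$ is null and semialgebraic, so it lies in a proper algebraic subset. □

Theorem 4.5 compares generic flows with each other. A dimension count allows the competing flow to be exceptional.

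**Corollary 4.6.** *Let $N\ge3$.*

(i) *Let $S\subset\mathbb R\setminus\{0\}$ be finite or countable, and let $\gamma\in S^N$. For almost every $z$, the state $(\gamma,z)$ is, up to relabeling, the only state with its record that has at most $N$ vortices and all $\tilde\gamma_k$ in $S$.*

(ii) *Almost every $(\gamma,z)\in\mathcal P_N$ is, up to relabeling, the only state with its record that has at most $N$ vortices.*

*Proof.* The definition of $\mathcal G_N$ excludes regular competitors. To treat the others, choose $n$ so large that $\Phi=(F_0,\dots,F_n)$ is an immersion on the regular part of $\mathcal P_N$. There its fibers are discrete.

For (i), fix one of the countably many possible vectors $\tilde\gamma$. By Theorem 3.3, the nonregular states with these circulations form a semialgebraic set of dimension less than $2N$. The same bound holds for its image under $\Phi$, and hence for the set of regular $z$ with $\Phi(\gamma,z)$ in this image. That set is therefore null.

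For (ii), the nonregular states with at most $N$ vortices form a set of dimension less than $3N$, and the same argument applies. □

Part (i) covers both known circulations and unknown quantized circulations.

*Remark 4.7.* An exceptional set cannot be avoided. Every flow that is invariant under rotation by $\pi$ about the probe has record zero.

There are also coincidences with nonzero records. Two vortices with $\gamma_j=1$ at $c\pm re^{i\Omega t}$, where $r>0$, $\Omega=1/(2r^2)$ and $|c|\notin\{0,r\}$, have record $2c/(c^2-r^2e^{2i\Omega t})$. Put $g=3r^4/|c|^4$. A vortex with $\gamma=-2g$ at $-gc$, together with two vortices with $\gamma=g$ at $-gc\pm(gc^2/r)e^{-i\Omega t}$, also solves (2.1). Its record is the same. So the record is not injective on all states, and the conclusion of the embedding theorems [1], [18] fails for this sensor.

We do not know whether a generic flow can share its record with an exceptional flow that has more vortices. This question does not affect the filtering results below.

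## 5. Convergence Result for the Nonlinear Filter

We return to the regularized stochastic vortex model of [16]. Fix a core radius $\varrho>0$ and a bounded Lipschitz function $k_\varrho:\mathbb C\to\mathbb C$ with $k_\varrho(x)=1/x$ for $|x|\ge\varrho$. A smooth radial mollifier supported in the core gives such a kernel. The signal and observation are

$$dX_j=i\sum_{k\ne j}\gamma_k\overline{k_\varrho(X_j-X_k)}\,dt+\varepsilon\big(\sigma_N(X)\,dW\big)_j, \tag{5.1}$$

$$dY=h(\gamma,X)\,dt+\kappa\,dB,\qquad h(\gamma,x)=\sum_j\gamma_jk_\varrho(x_j),\qquad Y_0=0. \tag{5.2}$$

Here $W$ and $B$ are independent Brownian motions, and $B$ is planar. For each $N$ the matrix $\sigma_N$ is bounded and Lipschitz. It may be degenerate, so both common and independent forcing are allowed.

The initial state $p=(\gamma,X(0))$, including the number $N\ge3$, is random and independent of $(W,B)$. Its law does not depend on $\varepsilon$ or $\kappa$. Fix $T>0$. Let $\mathcal U$ be the open set of states whose solution of (2.1) exists on $[0,T]$ and keeps all vortices at distance greater than $\varrho$ from each other and from the probe. We assume:

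- (H1) Given $N$ and $\gamma$, the vector $X(0)$ has a density.
- (H2) $p\in\mathcal U$ almost surely.

No further condition is placed on the law of $(N,\gamma)$.

Let $d(p,q)$ be the Euclidean distance, minimized over relabelings and truncated at $1$. Put $d(p,q)=1$ when the numbers of vortices differ. Let $\pi_T$ be the conditional law of $p_T=(\gamma,X(T))$ given $\{Y_s,\ s\le T\}$. For $p\in\mathcal U$ define $H(p)(t)=\int_0^tF_p(s)\,ds$, and let $\|\cdot\|$ be the supremum norm on $[0,T]$.

**Lemma 5.1.** *For every compact subset $\mathcal K$ of $\mathcal U\cap\bigcup_N\mathcal G_N$ there is a constant $C$ such that*

$$d(p,q)\le C\,\|H(p)-H(q)\|,\qquad p,q\in\mathcal K. \tag{5.3}$$

*Proof.* Otherwise there are convergent sequences $p_n,q_n$ in $\mathcal K$ with $d(p_n,q_n)>0$ and $\|H(p_n)-H(q_n)\|/d(p_n,q_n)\to0$. The two limits have the same record. By Theorem 4.5(b), after relabeling $q_n$, both sequences tend to one state $p$. Then $d(p_n,q_n)=|p_n-q_n|$ for large $n$.

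Along a subsequence, $(p_n-q_n)/|p_n-q_n|$ tends to a unit vector $e$. Since $H$ is continuously differentiable on $\mathcal U$, we get $dH(p)e=0$. This contradicts Theorem 4.5(c). □

**Theorem 5.2.** *Assume (H1) and (H2). Let $\kappa\to0$ and $\varepsilon=\varepsilon(\kappa)\to0$, and let $r=r(\kappa)>0$.*

(i) *If $r/(\varepsilon+\kappa)\to\infty$, then $\pi_T\{q:d(q,p_T)\le r\}\to1$ in probability.*

(ii) *If $r/\kappa\to0$, then $P\{d(\hat p,p_T)\le r\}\to0$ for every family of possibly randomized estimators $\hat p$ based on $\{Y_s,\ s\le T\}$. Also $\pi_T\{q:d(q,p_T)\le r\}\to0$ in probability.*

*In particular, the filter identifies $N$ in the limit, and its accuracy has exact order $\kappa$ when $\varepsilon=O(\kappa)$.*

*Proof.* Let $(\gamma^*,X^*)$ be drawn from the conditional law of the whole signal given $Y$, conditionally independently of the signal. It has the same joint law with $Y$ as $(\gamma,X)$. Denote its initial and final states by $p^*$ and $p_T^*$. Then

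$$E\big[\pi_T\{q:d(q,p_T)\le r\}\big]=P\{d(p_T^*,p_T)\le r\}. \tag{5.4}$$

(i) Let $z(t)$ solve (2.1) from $p$. By (H2), it also solves (5.1) with $\varepsilon=0$. Condition on $(N,\gamma)$ and apply the inequalities of Doob and Gronwall. Since $h$ is Lipschitz in $x$, the random variables

$$\frac{\|X-z\|+\|Y-H(p)\|}{\varepsilon+\kappa} \tag{5.5}$$

are bounded in probability. The same is true of their starred versions.

Let $\beta>0$. By (H1), (H2) and Theorem 4.5(a), there is a compact set $\mathcal K$ as in Lemma 5.1 with $P\{p\in\mathcal K\}\ge1-\beta$. With probability at least $1-3\beta$, both $p$ and $p^*$ lie in $\mathcal K$ and both versions of (5.5) are at most a constant $C_\beta$.

On this event $\|H(p)-H(p^*)\|\le2C_\beta(\varepsilon+\kappa)$. By (5.3), $d(p,p^*)\le C'_\beta(\varepsilon+\kappa)$. The time $T$ map of (2.1) is Lipschitz on $\mathcal K$ for $d$. Using (5.5) again, we get $d(p_T,p_T^*)\le C''_\beta(\varepsilon+\kappa)$. Since $\beta$ is arbitrary, (5.4) proves (i).

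(ii) By dominated convergence we may condition on $(N,\gamma)$. Fix a unit vector $e\in\mathbb C^N$, an integer $n$ and a number $\theta>0$. For $l=0,\dots,n$, let $X^l$ solve (5.1) with the same $W$ and with initial value $X(0)+l\theta\kappa e$. For equations with Lipschitz coefficients one has the two-point estimates [11, Chapter II]

$$E|X^l(t)-X^{l'}(t)|^{\pm2}\le C\,|(l-l')\theta\kappa|^{\pm2},\qquad t\le T,\quad l\ne l', \tag{5.6}$$

with $C$ uniform in $\varepsilon\le1$.

Let $E_l=\{d(\hat p,(\gamma,X^l(T)))\le r\}$, where $\hat p$ is always computed from the original $Y$. By (5.6), $|X^l(T)-X^{l'}(T)|/r\to\infty$ in probability for $l\ne l'$. All $X^l(T)$ converge to $z(T)$, whose entries are distinct, so nontrivial relabelings stay at positive distance. Hence $P(E_l\cap E_{l'})\to0$.

Let $Y^l$ be the observation generated by $X^l$. Given $X(0)$ and $W$, the Cameron–Martin formula and Pinsker's inequality bound the total variation distance between the laws of $Y$ and $Y^l$ by

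$$\frac1{2\kappa}\Big(\int_0^T|h(\gamma,X)-h(\gamma,X^l)|^2\,dt\Big)^{1/2}.$$

By (5.6), the expectation of this bound is at most $Cn\theta$. The laws of $(X^l,Y^l)$ and $(X,Y)$ differ in total variation by $o(1)$, by (H1) and the continuity of translation in $L^1$. Therefore

$$P(E_l)\ge P(E_0)-Cn\theta-o(1).$$

Summing over $l=1,\dots,n$ gives $\limsup P(E_0)\le1/n+Cn\theta$. Let $\theta\to0$ and then $n\to\infty$. The statement about $\pi_T$ follows from (5.4) on taking $\hat p=p_T^*$. □

*Remark 5.3.* Small noise limits of filters were studied by O. Hijab [7] and J. Picard [14], and R. van Handel [19] characterized vanishing filtering error for stationary signals by structural properties of the model. Results of this kind reduce the accuracy of the filter to an identifiability property. Theorem 4.5 supplies such a property for vortex flows. The constants in Theorem 5.2 depend on $T$ and on the prior, and we have not estimated their growth with $N$.

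Theorem 5.2 requires the signal noise to vanish. We close with a complement for independent noise of fixed strength and positive circulations. It uses the known idea that the quadratic variation of a noiseless observation is itself observed, see J. Picard [15] and D. Crisan, M. Kouritzin and J. Xiong [4].

**Proposition 5.4.** *In (5.1) and (5.2), replace $k_\varrho(x)$ by $1/x$ and the signal noise by $\sqrt{2\nu}\,dW_j$, where $\nu>0$ is fixed and the $W_j$ are independent planar Brownian motions. Let the initial state have any law under which all $\gamma_j$ are positive. Then for each $r>0$, $\pi_T\{q:d(q,p_T)\le r\}\to1$ in probability as $\kappa\to0$.*

*Proof.* For circulations of one sign the signal equation has a unique global solution without collisions [17]. By localization and Girsanov's theorem, its law given the initial state is absolutely continuous with respect to that of the system without drift. So no vortex hits the probe, and $X(T)$ has a density given $(N,\gamma)$.

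Put $U_j=\gamma_jX_j^{-2}\bar X_j^{-1}$ and $S_{k,l}=\sum_j|X_j|^2U_j^k\bar U_j^l$. Then $S_{1,0}=h$ and $S_{0,1}=\bar h$. Itô's formula gives

$$\begin{aligned}d\langle S_{k,l},S_{1,0}\rangle&=4\nu(k+2l-1)\,S_{k+1,l}\,dt,\\ d\langle S_{k,l},S_{0,1}\rangle&=4\nu(2k+l-1)\,S_{k,l+1}\,dt.\end{aligned} \tag{5.7}$$

By induction, the noiseless observation $I=\int_0^\cdot h\,dt$ determines $S_{k,l}(T)$ for all $k,l\ge1$. These are the moments of the measure $\sum_j|X_j|^2|U_j|^2\delta_{U_j}$ at time $T$, whose $N$ atoms are almost surely distinct. Each atom and its mass determine $|X_j|^2$ and $U_j|X_j|^2=\gamma_j/X_j$. Since $\gamma_j>0$, they determine $(\gamma_j,X_j)$.

Thus $p_T=\Psi(I)$ up to relabeling, almost surely, for a Borel map $\Psi$. By Lusin's theorem, $\Psi$ is uniformly continuous on compact sets of probability arbitrarily close to one. The conditional sample in (5.4) satisfies $\|I-I^*\|\le\|Y-I\|+\|Y-I^*\|\to0$ in probability, and $I^*$ has the law of $I$. Hence $d(p_T,p_T^*)\to0$ in probability. □
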